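# Systems of nonlinear equations on which a family of third-order multi-point methods has order four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-parameter multi-point Chebyshev–Halley family for systems has order three in general, apart from Jarratt's method $(\lambda,\beta)=(1,\frac23)$. We ask on which $C^4$ maps $F$ with invertible Jacobian another member has order at least four for every right-hand side of $F(x)=r$. For $\beta\ne\frac23$ we classify these maps locally by commutative algebras. Three lines of parameters are special. They correspond to quadratic maps, to their inverses, and to Lie triple algebras. For all other parameters with $\beta\neq\frac23$, exactly one more identity, of degree five, is required, and it makes the system locally triangular over $\mathbb C$. We also prove that if Halley's method has order at least four for every right-hand side, then from nearby starting points it reaches the root in at most two steps.

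*MSC:* 65H10; 17A30; 17C50

*Keywords:* System of nonlinear equations; Order of convergence; Chebyshev–Halley family; Lie triple algebra; Jordan algebra

## 1. Introduction

Let $V\subset\mathbb R^n$ be open and connected, and let $F:V\to\mathbb R^n$ be a $C^4$ map for which $H(x)=F'(x)^{-1}$ exists on $V$. For the system $F(x)=r$, Nedzhibov [1] studied the iterative functions

$$\varphi(x)=x-\Big(I+\tfrac12\big(I-\lambda M(x)\big)^{-1}M(x)\Big)h(x),\tag{1}$$

where $\lambda,\beta$ are real parameters and

$$h(x)=H(x)(F(x)-r),\qquad M(x)=\beta^{-1}H(x)\big(F'(x)-F'(x-\beta h(x))\big).$$

For $\beta=0$ we use the limit $M=HF''h$. This gives the Chebyshev–Halley family [2], with Halley's method at $\lambda=\frac12$. The following result is known.

**Theorem 1** ([1]). *For $\beta\neq0$ the methods (1) have local order at least three. For $(\lambda,\beta)=(1,\frac23)$, which is Jarratt's method, the order is at least four.*

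On particular maps, other members also reach order four. The super-Halley method does so on quadratic equations [3], and a suitable $\lambda$ does so for scalar $p$th roots [4]. Both test systems of [1] behave in this way too (see Section 3). This suggests looking for all such maps.

We call $F$ *exceptional* for $(\lambda,\beta)$ if, for every $\alpha\in V$, the method (1) with $r=F(\alpha)$ satisfies

$$\varphi(x)-\alpha=O(\|x-\alpha\|^4).$$

For $\beta\ne\frac23$, this property depends only on the number

$$\mu=\frac{2(1-\lambda)}{2-3\beta},\tag{2}$$

that is, on the line joining $(\lambda,\beta)$ to Jarratt's point. In one variable every such line has its own power, exponential or logarithmic function. We show that in several variables the lines $\mu=0,\frac12,1$ differ from all the others. Theorem 7 gives the classification, Theorem 8 proves triangularity on the other lines, and Theorem 9 proves termination of Halley's method.

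The closest earlier results concern Halley's value $\mu=\frac12$. Yoshizawa [5] expresses the error of Halley's method through a multivariate Schwarzian derivative and notes that its vanishing at the root gives order four. For gradient maps, the corresponding differential equation was solved by Hildebrand [6] in terms of metrised Jordan algebras. We follow him in attaching an algebra to each point and integrating along rays. Lie triple algebras were studied in [7–9]. The case $\mu=\frac12$ of Theorem 7 is in substance their known correspondence with prehomogeneous symmetric spaces [10, Chapter II]. To our knowledge, the classification for $\mu\notin\{0,\frac12,1\}$, Theorem 8 and the two-step termination are new.

## 2. The main results

At each $x\in V$ we define a commutative, generally nonassociative, product on $\mathbb R^n$:

$$ab=\Gamma_x(a,b)=H(x)F''(x)(a,b).$$

We denote this algebra by $A_x$ and write

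$$L_ab=ab,\qquad a^{k+1}=aa^k,\qquad R(a,b)=L_aL_b-L_bL_a.$$

Affine changes of $x$ and of $F$ preserve the methods (1) and the isomorphism class of the algebra. We call $F$ *normalized* if $F(0)=0$ and $F'(0)=I$.

For $\beta\ne0$, the error equation in the first lemma is the one found in [1].

**Lemma 2.** *With $\varepsilon=x-\alpha$ and products taken in $A_\alpha$,*

$$\varphi(x)-\alpha=\frac{1-\lambda}{2}\,\varepsilon^3+\frac{3\beta-2}{12}H(\alpha)F'''(\alpha)(\varepsilon,\varepsilon,\varepsilon)+O(\|\varepsilon\|^4).\tag{3}$$

*For $\beta\neq\frac23$, the map $F$ is exceptional if and only if $\partial_c\Gamma=X_c(\Gamma)$ on $V$ for all $c$, where $X_c(\Gamma)$ is the operation*

$$X_c(a,b)=\mu\big((ca)b+a(cb)\big)+(\mu-1)\,c(ab).\tag{4}$$

**Proof.** Normalize at $\alpha$ and put $T=F'''(0)$. Taylor's formula gives

$$h=\varepsilon-\tfrac12\varepsilon^2+\tfrac12\varepsilon^3-\tfrac13T(\varepsilon,\varepsilon,\varepsilon)+O(\|\varepsilon\|^4),$$

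$$M=L_\varepsilon-L_\varepsilon^2-\tfrac12L_{\varepsilon^2}+\big(1-\tfrac\beta2\big)T(\varepsilon,\varepsilon,\cdot)+O(\|\varepsilon\|^3).$$

Substitution in $\varphi=\varepsilon-h-\frac12(M+\lambda M^2)h+O(\|\varepsilon\|^4)$ yields (3). By polarization, the cubic term vanishes everywhere if and only if

$$HF'''(a,b,c)=\mu\big(a(bc)+b(ca)+c(ab)\big).\tag{5}$$

Since $\partial_c\Gamma(a,b)=HF'''(a,b,c)-c(ab)$, the last assertion follows. □

To study this overdetermined system we use polynomial identities of commutative real algebras of any dimension. Put

$$\Omega(c,d;a)=R(c,d)a^2-2a\,R(c,d)a,\qquad J(a,b)=2a(a(ab))+ba^3-3a(ba^2),$$

$$s(a,b,c,d)=\big(R(ab,c)+R(bc,a)+R(ca,b)\big)d.$$

Direct expansion, with $\partial_c$ here differentiating in $a$, gives

$$-4\Omega(c,d;a)=\partial_cJ(a,d)-\partial_dJ(a,c),\tag{6}$$

$$J(a,b)=-\Omega(a,b;a)=s(a,a,a,b)-s(a,a,b,a).\tag{7}$$

An algebra $A$ is a *Lie triple algebra* if $\Omega=0$, that is, if every $R(c,d)$ is a derivation. Equivalently, $J=0$. By (7), $s$ is then symmetric in all four arguments. Such an algebra is a Jordan algebra exactly when $s=0$, and $s(a,a,a,a)=3(a^2a^2-a^4)$.

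For a Lie triple algebra, let $\mathfrak h$ be the span of the operators $R(a,b)$. Then $\mathfrak g=\mathfrak h\oplus A$ is a Lie algebra with $[a,b]=R(a,b)$, $[D,a]=Da$ and the commutator on $\mathfrak h$. We abbreviate $[\dots[[x_1,x_2],x_3],\dots,x_k]$ by $\langle x_1x_2\dots x_k\rangle$. An entry that is itself a product is put in parentheses. Every bracket containing the entry $x$ is a linear combination of such words beginning with $x$.

We say that a Lie triple algebra is *of Engel type* if

$$\langle baaab\rangle=R\big(R(b,a)a,\,a\big)b=0\quad\text{for all }a,b.\tag{8}$$

Finally, a symmetric bilinear operation $B$ acts on polynomials in the product by differentiation: replace one multiplication by $B$ in all possible ways and add the results. We use one letter for the operation and for this action. Let

$$\theta_y(a,b)=y(ab),\qquad \ell_y(a,b)=y(ab)-(ya)b-a(yb),\qquad \delta_y=\theta_y+\ell_y.$$

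Then

$$X_y=(2\mu-1)\theta_y-\mu\ell_y,\qquad \delta_y(a,b)=R(y,a)b+R(y,b)a.$$

For multilinear $f$ we have $\ell_yf=yf-\sum_if(\dots,yx_i,\dots)$. Hence $\ell_y$ preserves every ideal of identities. By Leibniz's rule, $\delta_y$ maps the ideal of identities generated by polynomials $f_i$ into the one generated by the $f_i$ and the $\delta_yf_i$.

**Lemma 3.** *In every commutative algebra,*

$$X_d\big(X_c(a,a)\big)-X_c\big(X_d(a,a)\big)=\mu(\mu-1)\,\Omega(c,d;a).$$

**Proof.** Put $\nu=\mu-1$, $R=R(c,d)$ and $Z=c(a(ad))-d(a(ac))$. We have

$$X_d\big(X_c(a,a)\big)=2\mu\big(X_d(a,ac)+aX_d(a,c)\big)+\nu\big(X_d(c,a^2)+cX_d(a,a)\big).$$

Subtract the same expression with $c$ and $d$ interchanged. The four terms in parentheses become, in order,

$$-\mu\,aRa-\nu Z,\qquad aRa,\qquad Ra^2,\qquad 2\mu Z+\nu Ra^2.$$

The total is $\mu\nu(Ra^2-2aRa)$. □

In the next two lemmas we write

$$w_1=\langle xaaab\rangle,\quad w_2=\langle xaaba\rangle,\quad w_3=\langle xabaa\rangle,\quad w_4=\langle xbaaa\rangle.$$

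**Lemma 4.** *In a Lie triple algebra of Engel type:*

(i) $(w_1,w_2,w_3,w_4)=(-2,-1,1,2)\,w_3$;

(ii) *every bracket of five entries from $\{a,b\}$ vanishes;*

(iii) *every bracket with one entry from $\{a^2,ab,b^2\}$ and four entries from $\{a,b\}$ vanishes.*

**Proof.** Replacing $b$ by $b+a$ in (8) gives $\langle baaaa\rangle=0$. Linearize $\langle xaaaa\rangle=0$ in $a$ along $b$, then $\langle baaaa\rangle=0$ in $a$ along $x$, and then (8) in $b$ along $x$. We obtain

$$w_1+w_2+w_3+w_4=0,$$
$$w_1-4w_2+6w_3-4w_4=0,$$
$$2w_1-3w_2+3w_3-w_4=0.$$

These equations give (i). For $x=b$ we have $w_4=0$, so all $w_i$ vanish. Together with $\langle baaaa\rangle=0$ and the symmetry in $a,b$, this proves (ii).

Next, linearize $w_1=2w_2$ in $a$ along $b$, and (8) in $a$ along $x$:

$$\langle xaabb\rangle=\langle xbaab\rangle+\langle xabab\rangle-2\langle xbaba\rangle-2\langle xabba\rangle=3\langle xabab\rangle-3\langle xbaab\rangle.$$

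Put $P(x)=\langle xabab\rangle$ and $Q(x)=\langle xbaba\rangle$. These equations and their images under $a\leftrightarrow b$ give

$$\langle xabba\rangle=\langle xbaab\rangle=P+Q,\qquad \langle xaabb\rangle=-3Q,\qquad \langle xbbaa\rangle=-3P.$$

Thus every bracket with one entry $x$ and four entries from $\{a,b\}$ is a combination of $P(x)$, $Q(x)$, $N(x)=\langle xabaa\rangle$ and $N^*(x)=\langle xbabb\rangle$.

By (7),

$$3\langle (a^2)ab\rangle-\langle (a^2)ba\rangle-2\langle(ab)aa\rangle=0.\tag{9}$$

Appending $aa$ to the words in (9) gives $N(a^2)=0$. Linearize this identity in $a$ along $b$, and also append $ab$ and $ba$ to (9). The results are

$$-P(a^2)+Q(a^2)+2N(ab)=0,$$
$$2P(a^2)-Q(a^2)+4N(ab)=0,$$
$$3P(a^2)+2Q(a^2)+2N(ab)=0.$$

Hence $P(a^2)=Q(a^2)=N(ab)=0$. Now linearize $P(a^2)=0$ and $Q(a^2)=0$ in $a$ along $b$, and append $bb$ to (9):

$$2P(ab)+N^*(a^2)=0,\qquad 2Q(ab)-N^*(a^2)=0,\qquad 6Q(ab)+5N^*(a^2)=0.$$

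These three quantities vanish as well. The remaining cases of (iii) follow by interchanging $a$ and $b$. □

**Lemma 5.** *In a Lie triple algebra,*

$$\delta_yR(c,d)=2L_yR(c,d)+L_cR(y,d)-L_dR(y,c)-R(yc,d)+R(yd,c),\tag{10}$$

$$\begin{aligned}\tfrac12\delta_y\Omega(c,d;a)={}&2R(y,a)R(c,d)a+R(c,a)R(y,d)a\\&-R(d,a)R(y,c)a+R\big(R(c,d)y,a\big)a.\end{aligned}\tag{11}$$

*The algebra is of Engel type if and only if $\delta_y\Omega=0$ identically.*

**Proof.** We have $\delta_yL_c=R(y,c)+L_yL_c-L_{yc}$. Since $[D,L_d]=L_{Dd}$ for every derivation $D$,

$$[\delta_yL_c,L_d]=L_{\delta_y(c,d)}+L_yR(c,d)+L_cR(y,d)-R(yc,d).$$

Subtracting the same expression with $c,d$ interchanged gives (10).

For (11), first vary the operator $R(c,d)$ in $\Omega$. A derivation contributes zero, and an operator $L_eD$ contributes $2R(e,a)Da$. This gives the first three terms. Varying the two remaining multiplications contributes $\delta_{R(c,d)y}(a,a)$, which gives the last term.

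In particular,

$$\tfrac12\delta_x\Omega(a,b;a)=w_4-3w_3+5w_2-3w_1.\tag{12}$$

In an algebra of Engel type this vanishes by Lemma 4(i), and then $\delta_x\Omega=0$ by (6) and (7).

Conversely, suppose that (12) vanishes identically. Taking $x=a$ gives $\langle baaaa\rangle=0$, and linearization gives $w_1+w_2+w_3+w_4=0$. For $x=b$ we have $w_4=0$ and $w_2=w_3$. Thus $w_1+2w_2=0$ and $2w_2-3w_1=0$. So $w_1=0$, which is (8). □

The next lemma shows that further differentiation produces no new conditions.

**Lemma 6.** *The ideal $\mathcal I$ of identities of all Lie triple algebras of Engel type is invariant under $\delta_y$, and hence under $X_y$.*

**Proof.** By Lemma 5, $\mathcal I$ is generated by $\Omega$ and $\delta_y\Omega$, and $\delta_y$ maps every identity of Lie triple algebras into $\mathcal I$. It therefore suffices to prove that

$$\Psi(z,y;c,d;a)=\delta_z\delta_y\Omega(c,d;a)$$

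vanishes in every algebra of Engel type.

*Step 1: two variables.* Let $y,c,d,e,f,g\in\{a,b\}$, and let $u,u'$ be brackets of three entries from $\{a,b\}$.

Put $D=R(b,a)$. By Lemma 4,

$$2(Dc)(Dd)=D^2(cd)-(D^2c)d-c(D^2d)=0.$$

Since $u,u'$ are combinations of $Da$ and $Db$, we get $uu'=0$.

Now fix $u$ and put $\tau(y,f,g)=R(yu,f)g$. The Jacobi identity gives

$$\tau(y,f,g)-\tau(y,g,f)=-R(f,g)(yu)=-(R(f,g)y)u-y\,R(f,g)u=0.$$

By the symmetry of $s$ and Lemma 4(iii),

$$\tau(y,f,g)+\tau(f,y,g)=s(y,f,g,u)-R(yf,u)g=0.$$

So $\tau$ is symmetric in its last two arguments and skew in its first two. Hence $\tau=0$.

By (10), $\delta_y\big(R(R(c,d)e,f)g\big)$ is a sum of terms of four kinds:

- $a$ or $b$ multiplied by a bracket from Lemma 4(ii);
- a bracket from Lemma 4(iii);
- a product $uu'$;
- a value of $\tau$.

All of them vanish. By (12), $\delta_b\Omega(b,a;a)$ is a combination of words $R(R(c,d)e,f)g$, modulo identities of Lie triple algebras. Therefore

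$$\Psi(b,b;b,a;a)=0.\tag{13}$$

*Step 2: reduction to two variables.* Modulo $\mathcal I$ we have $\Psi=\theta_z\theta_y\Omega$. This is symmetric in $z,y$, because $\theta_z(y(ab))=z(y(ab))+y(z(ab))$ is.

The cyclic sum of the right side of (11) over $y,c,d$ is zero: the first three terms cancel, and the last vanishes by the Jacobi identity. Applying $\delta_z$, we see that the same cyclic sum of $\Psi$ is zero.

Regard $\omega[c,d]=\Psi(z,z;c,d;a)$ as an alternating 2-form whose coefficients have degree two in $z$ and degree two in $a$. We may restrict all arguments to a finite-dimensional subspace. Let $\mathrm d_z,\mathrm d_a$ be the exterior derivatives in $z$ and $a$, and let $\iota_z,\iota_a$ be the contractions with $z$ and $a$. The preceding observations, (6) and (13) say that

$$\mathrm d_z\omega=0,\qquad \mathrm d_a\omega=0,\qquad \iota_a\iota_z\omega=0.$$

Put $K=z\cdot\partial_a$ and $K'=a\cdot\partial_z$, acting on coefficients. Then $\mathrm d_a\iota_z+\iota_z\mathrm d_a=K$ and $\mathrm d_z\iota_a+\iota_a\mathrm d_z=K'$. For $\eta=\iota_z\omega$, these relations and Cartan's formula give

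$$\mathrm d_z\eta=4\omega,\qquad \mathrm d_a\eta=K\omega,\qquad 3\eta=\iota_aK\omega.$$

Also $\mathrm d_zK\omega=-\mathrm d_a\mathrm d_z\eta=0$. Applying $\mathrm d_z$ to the third equation gives

$$12\,\omega=K'K\omega.$$

The operators $K,K'$ generate an action of $\mathfrak{sl}_2$. Polynomials of bidegree $(2,2)$ are vectors of weight zero in modules of highest weight at most four, so on them $K'K$ has only the eigenvalues $0,2,6$. Hence $\omega=0$, and $\Psi=0$ by polarization. □

We are now ready for the classification.

**Theorem 7.** *Let $\beta\ne\frac23$, let $\mu$ be given by (2), and let $\mathcal C_\mu$ be the class of*

(i) *all commutative algebras, if $\mu=0$ or $\mu=1$;*

(ii) *all Lie triple algebras, if $\mu=\frac12$;*

(iii) *all Lie triple algebras of Engel type, otherwise.*

*If $F$ is exceptional for $(\lambda,\beta)$, then $F$ is analytic and every $A_x$ belongs to $\mathcal C_\mu$. Conversely, each algebra on $\mathbb R^n$ in $\mathcal C_\mu$ is the algebra $A_0$ of exactly one germ of a normalized exceptional map.*

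*Thus germs of exceptional maps, up to affine changes of $x$ and of $F$, correspond bijectively to isomorphism classes of $n$-dimensional algebras in $\mathcal C_\mu$.*

**Proof.** Let $F$ be exceptional. The system of Lemma 2 and the equation

$$\partial_cF'=F'L_c\tag{14}$$

restrict to polynomial ordinary differential equations along rays. Hence $F$ is analytic and is determined by $F,F',F''$ at one point.

Equality of the mixed derivatives of $\Gamma$ and Lemma 3 give $\mu(\mu-1)\Omega=0$ in every $A_x$. If $\mu\ne0,1$, we differentiate $\Omega=0$ in $x$ and obtain

$$0=X_y\Omega=(2\mu-1)\delta_y\Omega.$$

By Lemma 5, $A_x\in\mathcal C_\mu$ in every case.

Conversely, take a product $\Gamma_0$ in $\mathcal C_\mu$. For small $x$ and $0\le t\le1$, solve

$$\dot\gamma=X_x(\gamma),\qquad \gamma(0,x)=\Gamma_0.$$

The identities of $\mathcal C_\mu$ are invariant under $X_x$. This is trivial in case (i), follows from $X_x=-\frac12\ell_x$ in case (ii), and is Lemma 6 in case (iii). So each identity, evaluated in the product $\gamma(t,x)$, has all its $t$-derivatives zero at $t=0$. By analyticity, $\gamma(t,x)$ stays in $\mathcal C_\mu$.

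Put $U=\partial_c\gamma-tX_c(\gamma)$, and let a prime on $X$ denote the derivative with respect to the product. Then $U(0)=0$ and

$$\dot U=X_x'(\gamma)U+t\big(X_x'(\gamma)X_c(\gamma)-X_c'(\gamma)X_x(\gamma)\big).$$

The last term vanishes by Lemma 3. Therefore $U=0$, and $\Gamma_x=\gamma(1,x)$ satisfies $\partial_c\Gamma=X_c(\Gamma)$.

By (4), $\partial_cL_d-\partial_dL_c=-R(c,d)$. This is the Frobenius condition for the system $\partial_cY=YL_c$, $Y(0)=I$. Its solution satisfies $(\partial_cY)d=(\partial_dY)c$, so $Y=F'$ for a normalized map $F$. This map has $HF''=\Gamma$ and is exceptional by Lemma 2. □

The map is obtained explicitly from its algebra. By (14), $F(x)=\sum_{k\ge1} p_k(x)/k!$, where $p_1=x$ and $p_{k+1}=xp_k+X_xp_k$. Thus

$$F(x)=x+\frac12x^2+\frac\mu2x^3+\frac\mu8\big(\mu\,x^2x^2+(5\mu-1)x^4\big)+\cdots.\tag{15}$$

For the algebra $\mathbb R$ this is the function $f_\mu$ defined by

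$$f_\mu(0)=0,\qquad f_\mu'(t)=\big(1+(1-3\mu)t\big)^{1/(1-3\mu)},$$

with $f_{1/3}'(t)=e^t$. Since the $p_k$ are universal polynomials, $F(x)=f_\mu(x)$ in every power-associative algebra of $\mathcal C_\mu$.

**Theorem 8.** *Let $\beta\neq\frac23$ and $\mu\notin\{0,\frac12,1\}$, and let $F$ be normalized and exceptional. In a suitable basis of $\mathbb C^n$, the map $F$ splits near $0$ into independent blocks. Each block has one of the two forms*

$$F_1=z_1,\qquad F_k=z_k+\psi_k(z_1,\dots,z_{k-1})\quad(k\ge2),$$

$$F_1=f_\mu(z_1),\qquad F_k=f_\mu'(z_1)\,z_k+\psi_k(z_1,\dots,z_{k-1})\quad(k\ge2),$$

*with analytic $\psi_k$. Locally, the system is therefore solved by inverting the scalar function $f_\mu$ and substituting.*

**Proof.** Let $A$ be the complexification of $A_0$, and let $\mathfrak g=\mathfrak h\oplus A$. We use Cartan's criterion, Lie's theorem and the weight decomposition for nilpotent Lie algebras [11].

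Since $\langle baaaa\rangle=0$, every $\operatorname{ad}a$ with $a\in A$ is nilpotent. Hence the Killing form vanishes on $A\times A$. It vanishes on $\mathfrak h\times A$ by the grading, and on $\mathfrak h\times\mathfrak h$ by invariance, because $\mathfrak h=[A,A]$. So $\mathfrak g$ is solvable, and $\operatorname{ad}\mathfrak g$ is triangular in some basis. Its generators $\operatorname{ad}a$ are strictly triangular, so $\mathfrak g$ is nilpotent.

Now $\mathfrak g$ acts on $A$ by $a\mapsto L_a$ and $D\mapsto D$. Thus $A$ is a direct sum of generalized weight spaces $A^\chi$. They are ideals, so distinct ones annihilate each other. Each has a basis in which every $L_a$ is lower triangular with all diagonal entries equal to $\chi(a)$.

Within a block, the first coordinate of $ab$ is $\chi(a)b_1=\chi(b)a_1$. If $\chi\ne0$, we can therefore rescale so that $\chi(a)=a_1$.

Consider all products whose multiplication operators have this block form: lower triangular blocks with equal diagonal entries, which are zero in the block $\chi=0$. These products form a linear space. The fields $X_c$ are tangent to it, because

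$$X_c(a,\cdot)=\mu(L_{ca}+L_aL_c)+(\mu-1)L_cL_a.$$

So it contains $\Gamma_z$ for all small complex $z$.

By (14), $F'(z)$ is block diagonal, and each block is lower triangular with equal diagonal entries. These entries equal $1$ when $\chi=0$. When $\chi\neq0$, the component $F_1(z_1)$ satisfies the scalar form of (5) with $F_1''(0)=1$, so $F_1=f_\mu$. Integrating the diagonal entries gives the stated forms. □

**Theorem 9.** *Let $F$ be exceptional for Halley's method, let $\alpha\in V$ and let $r=F(\alpha)$. With $\varepsilon=x-\alpha$ and products taken in $A_\alpha$,*

$$\varphi(x)-\alpha=\tfrac1{32}\big(\varepsilon^2\varepsilon^2-\varepsilon^4\big)+O(\|\varepsilon\|^5).\tag{16}$$

*For all $x$ sufficiently close to $\alpha$ we have $\varphi(\varphi(x))=\alpha$. The equality $\varphi(x)=\alpha$ holds for all such $x$ if and only if $A_\alpha$ is a Jordan algebra.*

**Proof.** Here $\mu=\frac12$. First normalize at the starting point $x$, and let $v$ be the root. Then $\varphi(0)=(I+\frac12L_r)^{-1}r$. This equals $v$ exactly when $r=(I-\frac12L_v)^{-1}v$. By (15),

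$$r=F(v)=(I-\tfrac12L_v)^{-1}v+\tfrac1{32}(v^2v^2-v^4)+O(\|v\|^5).$$

Since $\Gamma_x=\Gamma_\alpha+O(\|\varepsilon\|)$, this gives (16). In particular, one-step termination forces $s=0$ in $A_\alpha$.

Conversely, if $A_\alpha$ is Jordan, then so is every nearby $A_x$, because $X_c=-\frac12\ell_c$ preserves identities. Jordan algebras are power-associative, so $F(v)=f_{1/2}(v)=(I-\frac12L_v)^{-1}v$, and one step is exact.

For the general case, normalize at $\alpha$, and let $S$ be the span of the values of $s$ in $A_\alpha$. We check that $S$ is an ideal with $SS=0$ (cf. [9]). The form $s$ is a derivation in each argument. Hence

$$2a\,s(a,a,a,b)=s(a^2,a,a,b),\qquad b\,s(a,a,a,a)=s(a,a,a,ab)-a\,s(a,a,a,b),$$

and $S$ is an ideal.

Expanding $s(a^2,c^2,e,f)$ in the two possible orders gives $R(a,c)s(a,c,e,f)=0$. Replacing $c$ by $c+a$ gives $R(a,c)s(a,a,e,f)=0$. Linearizing the case $e=f=a$ then yields

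$$R(b,c)s(a,a,a,a)=-4R(a,c)s(a,a,a,b)=0.$$

Thus $\mathfrak h$ annihilates $S$. For $D=s(a,b,c,\cdot)\in\mathfrak h$ and $w\in S$, we get $(Dd)w=D(dw)-d(Dw)=0$. So $SS=0$.

The products for which $S$ is an ideal of square zero form a linear space to which all $X_c$ are tangent. Hence $S$ has this property in every nearby $A_x$. By (14), $F'(x)S\subset S$.

Therefore $F$ induces an exceptional map on $\mathbb R^n/S$ with the Jordan algebra $A_\alpha/S$, and Halley's iteration projects to Halley's iteration for that map. By the Jordan case, $x_1=\varphi(x)$ lies in $S$.

Since $F''$ vanishes on $S\times S$, the map $F$ is the identity on $S$ near $0$. So $h(x_1)=x_1$ and $M(x_1)h(x_1)=x_1x_1=0$. Hence $\varphi(x_1)=0=\alpha$. □

### 2.1. Some particular cases

For $\mu=0$, equation (5) says that $F$ is quadratic. At a normalized point, the inverse map has second derivative $-\Gamma$ and third derivative $3v^3-F'''(v,v,v)$. Inversion therefore replaces $\mu$ by $1-\mu$, and for $\mu=1$ the exceptional maps are the local inverses of quadratic maps.

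The scalar power $t^p$, $p\neq0,1$, is exceptional for $\mu=\frac{p-2}{3(p-1)}$. Table 1 lists some members of the family.

**Table 1.** Exceptional maps for particular methods

| Method | $(\lambda,\beta)$ | $\mu$ | $p$ | Exceptional systems |
|---|---|---|---|---|
| Super-Halley | $(1,0)$ | $0$ | $2$ | Quadratic maps |
| Chebyshev | $(0,0)$ | $1$ | $1/2$ | Inverses of quadratic maps |
| Halley | $(1/2,0)$ | $1/2$ | $-1$ | From Lie triple algebras |
| A two-point method | $(0,-2/3)$ | $1/2$ | $-1$ | From Lie triple algebras |
| Trapezoidal | $(1/2,1)$ | $-1$ | $5/4$ | From Engel type algebras |
| Midpoint | $(1/2,1/2)$ | $2$ | $4/5$ | From Engel type algebras |
| Method (14) of [1] | $(0,-1/2)$ | $4/7$ | $-2/5$ | From Engel type algebras |

For $\beta=\frac23$ and $\lambda\ne1$, formula (3) shows that $F$ is exceptional exactly when $a^3=0$ in every $A_x$. Linearization gives $L_{ab}=-L_aL_b-L_bL_a$, so $4L_a^3=L_{a^3}=0$. By (14), $\det F'$ is then constant. These maps are not determined by finitely many derivatives at a point, since $(x_1,\,x_2+\psi(x_1))$ is exceptional for every smooth $\psi$. We do not classify them further.

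## 3. Examples

All calculations in this section are exact.

**Example 1.** The first test system of [1] is quadratic, so every method with $\lambda=1$ has order at least four on it. The second is the real form of $z^3=1-i$, for which $\mu=\frac16$. Every method on the line $12\lambda-3\beta=10$ has order at least four on it.

**Example 2.** Let $F(X)=X^p$, $p\ne0,1$, on the positive definite symmetric $m\times m$ matrices, with $m\ge2$. Suppose that $F$ is exceptional for a member other than Jarratt's.

The product in $A_I$ is $p-1$ times the symmetrized matrix product. The direction $I$ in (3) forces $\beta\ne\frac23$ and $\mu=\frac{p-2}{3(p-1)}$. For $a=E_{11}$ and $b=E_{12}+E_{21}$ we find

$$\langle baaaa\rangle=\frac{(p-1)^4}{16}\,b\ne0.$$

So $A_I$ is not of Engel type, and Theorem 7 leaves only

$$p=2,\qquad p=-1,\qquad p=\tfrac12.$$

All three occur. The first and third are a quadratic map and its inverse. For $p=-1$, one has $\Gamma_X(v,v)=-2vX^{-1}v$, and (5) holds with $\mu=\frac12$. Thus the fourth-order choice of parameters, available for every scalar power, extends to the full matrix equation for exactly three exponents.

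**Example 3.** On $\mathbb R^3$ let $e_1^2=e_2$ and $e_2^2=e_3$, with all other products of basis vectors zero. All products $a(b(cd))$ and all products of five factors vanish. The algebra is therefore of Engel type. It is not Jordan, since $e_1^2e_1^2\ne e_1^4$. For every $\mu$, formula (15) gives the exceptional map

$$F(x)=\Big(x_1,\;\;x_2+\tfrac12x_1^2,\;\;x_3+\tfrac12\big(x_2+\tfrac\mu2x_1^2\big)^2\Big).$$

For $\mu=\frac12$ and $r=0$, Halley's iterates are

$$(t,0,0)\;\mapsto\;(0,0,t^4/32)\;\mapsto\;(0,0,0).$$

So the second step in Theorem 9 can be necessary.

## 4. Conclusion

For each member of (1) with $\beta\ne\frac23$, we have determined locally all $C^4$ maps with invertible Jacobian on which it has order at least four for every right-hand side. They are classified by commutative algebras subject to at most two explicit identities. Among these members, only those on the lines $\lambda=1$, $2\lambda=3\beta$ and $4\lambda=2+3\beta$ can gain this order on a system that is not locally triangular over $\mathbb C$. For Halley's method, the gain implies local termination in at most two steps. On the remaining line $\beta=\frac23$, $\lambda\ne1$, we have a pointwise criterion but no classification.

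## References

[1] G.H. Nedzhibov, A family of multi-point iterative methods for solving systems of nonlinear equations, J. Comput. Appl. Math. 222 (2008) 244–250.

[2] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[3] J.M. Gutiérrez, M.A. Hernández, An acceleration of Newton's method: Super-Halley method, Appl. Math. Comput. 117 (2001) 223–239.

[4] J.M. Gutiérrez, M.A. Hernández, M.A. Salanova, Calculus of nth roots and third order iterative methods, Nonlinear Anal. 47 (2001) 2875–2880.

[5] S. Yoshizawa, Halley's method for rectangular matrix variables and the matrix Schwarzian derivative, arXiv:2609.06592, 2026.

[6] R. Hildebrand, Hessian potentials with parallel derivatives, arXiv:1303.7366, 2013.

[7] J.M. Osborn, Commutative algebras satisfying an identity of degree four, Proc. Amer. Math. Soc. 16 (1965) 1114–1120.

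[8] H.P. Petersson, Zur Theorie der Lie-Tripel-Algebren, Math. Z. 97 (1967) 1–15.

[9] I.R. Hentzel, L.A. Peresi, Almost Jordan rings, Proc. Amer. Math. Soc. 104 (1988) 343–348.

[10] W. Bertram, The Geometry of Jordan and Lie Structures, Lecture Notes in Math., vol. 1754, Springer, Berlin, 2000.

[11] N. Jacobson, Lie Algebras, Interscience, New York, 1962.
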